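# An elementary convergence proof for divergence penalization in bilinear eddy current control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Yousept's optimal control problem for the electric conductivity in the grad-div regularized eddy current equations. His convergence theorem states that, if the problem is feasible, solutions of its divergence-penalized version converge strongly along subsequences to optimal solutions. We give a short proof based on an energy identity and Rellich's theorem. It uses no Maxwell compact embedding, no regularity up to the boundary, no Poincaré–Friedrichs inequality, and no well-posedness of the state equation. The theorem, originally proved for bounded Lipschitz domains with connected boundary, thereby extends to every bounded open set in $\mathbb{R}^3$.

**Keywords:** PDE-constrained optimization, eddy current equations, bilinear control, grad-div regularization, divergence penalization.

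**MSC 2020:** 35Q61, 49J20, 49J45

## 1 Introduction

The eddy current model describes the magnetic vector potential $\mathbf y$ generated by a low-frequency current $\mathbf j$ in a region $\Omega\subset\mathbb R^3$. To estimate a conductivity $\sigma$ that may jump or vanish, Yousept [12] uses the grad-div regularized form of this model:

$$
\begin{cases}
\mathbf{curl}\,\mu^{-1}\mathbf{curl}\,\mathbf y-\hat c\,\nabla\operatorname{div}\mathbf y+\mathrm i\omega\sigma\mathbf y=\mathbf j&\text{in }\Omega\\
\mathbf y\times\mathbf n=0&\text{on }\partial\Omega.
\end{cases}\tag{1.1}
$$

Here $\mu$ is the magnetic permeability, $\omega$ the frequency, and $\hat c$ a positive constant. For a target field $\mathbf y_d$, the optimal control problem is

$$
\begin{cases}
\min\ J(\mathbf y,\sigma):=\dfrac12\displaystyle\int_\Omega|\mathbf y-\mathbf y_d|^2\,\mathrm dx+\dfrac\varkappa2\int_\Omega\sigma^2\,\mathrm dx\\
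\text{s.t. (1.1)},\quad 0\leqslant\sigma\leqslant\sigma_{\max},\quad\operatorname{div}\mathbf y=0.
\end{cases}\tag{P}
$$

It is approximated by moving the divergence constraint into the cost, with a weight $\tau>0$:

$$
\begin{cases}
\min\ J_\tau(\mathbf y,\sigma):=J(\mathbf y,\sigma)+\dfrac\tau2\displaystyle\int_\Omega|\operatorname{div}\mathbf y|^2\,\mathrm dx\\
\text{s.t. (1.1)},\quad 0\leqslant\sigma\leqslant\sigma_{\max}.
\end{cases}\tag{P$^\tau$}
$$

The main result of [12], Theorem 4.2 there, justifies this approximation when (P) is feasible and $\Omega$ is a bounded Lipschitz domain with connected boundary. As $\tau\to\infty$, the divergence of the optimal states tends to zero, and a subsequence of the optimal pairs converges strongly to a solution of (P). The same holds for every weakly convergent subsequence. We reprove all these assertions in Theorem 4.1, keeping the feasibility assumption and allowing any bounded open set $\Omega$.

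The proof in [12] rests on the global theory of Maxwell's equations. The states are bounded by a Poincaré–Friedrichs inequality, which comes from Weck's compactness theorem [11] and the connectedness of the boundary. Their strong convergence is obtained from Costabel's $\mathbf H^{1/2}$-regularity theorem [5] and a fractional Sobolev embedding. The limit is then compared with a solution of (P), whose existence is proved beforehand.

We dispense with these steps by three observations.

1. The cost bounds the states in $L^2$, and the real part of the state equation then bounds their curl and divergence.
2. The product $\sigma\mathbf y$ is bounded in $L^2$, so its weak limit can be identified with compactly supported test functions. Rellich's theorem suffices for this.
3. The weak limit of the penalized solutions is itself a competitor in every (P$^\tau$). Comparing with it and expanding one square gives strong $L^2$-convergence of state and control together. The solvability of (P) follows as a by-product.

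The general ideas involved are known. Working with state-control pairs and taking the a priori bound from the cost is Lions' approach to singular systems [9]; see also [8] for inverse problems formulated without a solution operator. Problem (P$^\tau$) can be read as a Tikhonov regularization of the equation $\operatorname{div}\mathbf y=0$ with parameter $1/\tau$, and the third observation adapts the classical convergence argument for that method [6, 10]. The interior div-curl estimate is standard [7, Chapter I], and testing the equation with the state to obtain convergence of the curl already appears in [12]. We carry out each of these arguments in full.

Among later works, Bauer, Pauly, and Schomburg [1] prove the Maxwell compact embedding for weak Lipschitz domains with mixed boundary conditions and review its history. The studies [3, 4] treat inverse eddy current problems with $H^1$- or total variation regularization, which supplies compactness of the conductivities that is unavailable in (P). We know of no proof of the convergence theorem other than the one in [12]. Our contribution is to show that it needs none of the global Maxwell theory. Indeed, it holds on sets where both the compact embedding and the Poincaré–Friedrichs inequality fail (Remark 4.2).

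Section 2 fixes the notation. Section 3 proves the one lemma on the state equation that we need. It also shows, independently, that the hypothesis of the multiplier rule for (P) in [12] is never satisfied. Section 4 contains the convergence theorem.

## 2 Notation

Throughout, $\Omega\subset\mathbb R^3$ is a nonempty bounded open set, and $\omega,\hat c,\varkappa,\sigma_{\max}$ are positive constants. The function $\mu$ is measurable with $0<\mu_{\min}\leqslant\mu\leqslant\mu_{\max}<\infty$ a.e., and $\mathbf j,\mathbf y_d\in\mathbf L^2:=L^2(\Omega;\mathbb C^3)$. The spaces $L^s(\Omega)$ consist of real-valued functions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm of both scalar and vector fields.

The state space is the Hilbert space

$$
\mathbf V:=\mathbf H_0(\mathbf{curl})\cap\mathbf H(\operatorname{div}),\qquad
\|\mathbf v\|_{\mathbf V}^2:=\|\mathbf v\|^2+\|\mathbf{curl}\,\mathbf v\|^2+\|\operatorname{div}\mathbf v\|^2,
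$$

where $\mathbf H_0(\mathbf{curl})$ is the closure of $C_c^\infty(\Omega;\mathbb C^3)$ in $\mathbf H(\mathbf{curl})$. On Lipschitz domains this is the usual condition $\mathbf v\times\mathbf n=0$. The Hermitian form

$$
b(\mathbf y,\mathbf v):=(\mu^{-1}\mathbf{curl}\,\mathbf y,\mathbf{curl}\,\mathbf v)+\hat c\,(\operatorname{div}\mathbf y,\operatorname{div}\mathbf v)
$$

is bounded on $\mathbf V$ and satisfies

$$
b(\mathbf v,\mathbf v)\geqslant\mu_{\max}^{-1}\|\mathbf{curl}\,\mathbf v\|^2+\hat c\,\|\operatorname{div}\mathbf v\|^2.\tag{2.1}
$$

As in [12], equation (1.1) is understood in the weak sense:

$$
b(\mathbf y,\mathbf v)+\mathrm i\omega(\sigma\mathbf y,\mathbf v)=(\mathbf j,\mathbf v)\quad\forall\,\mathbf v\in\mathbf V.\tag{2.2}
$$

The admissible controls and the feasible sets of (P$^\tau$) and (P) are, respectively,

$$
\begin{aligned}
\mathcal U_{ad}&:=\{\sigma\in L^2(\Omega)\mid 0\leqslant\sigma\leqslant\sigma_{\max}\text{ a.e.}\},\\
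\mathcal M&:=\{(\mathbf y,\sigma)\in\mathbf V\times\mathcal U_{ad}\mid\text{(2.2) holds}\},\\
\mathcal F&:=\{(\mathbf y,\sigma)\in\mathcal M\mid\operatorname{div}\mathbf y=0\}.
\end{aligned}
$$

Optimal solutions are global minimizers over these feasible sets.

Finally, we regard pairs $z=(\mathbf y,\sigma)$ as elements of the real Hilbert space $X:=\mathbf L^2\times L^2(\Omega)$ with inner product

$$
(z,z')_X:=\operatorname{Re}(\mathbf y,\mathbf y')+\varkappa(\sigma,\sigma').
$$

Weak convergence in $X$ means weak $L^2$-convergence of both components. With $z_d:=(\mathbf y_d,0)$, the cost becomes $J(z)=\frac12\|z-z_d\|_X^2$.

## 3 Grad-div regularization

Since $\sigma$ is real, choosing $\mathbf v=\mathbf y$ in (2.2) and taking real parts gives an identity in which the control does not appear:

$$
b(\mathbf y,\mathbf y)=\operatorname{Re}(\mathbf j,\mathbf y)\quad\forall\,(\mathbf y,\sigma)\in\mathcal M.\tag{3.1}
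$$

The only compact embedding we use is Rellich's theorem [2, Theorem 9.16]: a bounded sequence in $H^1(\mathbb R^3)$ with supports in a fixed ball is relatively compact in $L^2(\mathbb R^3)$.

**Lemma 3.1.** *Let $(\mathbf y_k,\sigma_k)\in\mathcal M$ converge weakly in $X$ to $(\mathbf y,\sigma)$. Then $(\mathbf y,\sigma)\in\mathcal M$, and*

$$
\|\mathbf{curl}(\mathbf y_k-\mathbf y)\|+\|\operatorname{div}(\mathbf y_k-\mathbf y)\|\to0.\tag{3.2}
$$

*Proof.* The sequence $\{\mathbf y_k\}$ is bounded in $\mathbf L^2$, and hence in $\mathbf V$ by (3.1) and (2.1). Thus $\mathbf y\in\mathbf V$ and $\mathbf y_k\rightharpoonup\mathbf y$ in $\mathbf V$. Also $\sigma\in\mathcal U_{ad}$, because this set is closed and convex.

Fix $\phi\in C_c^\infty(\Omega)$. By the product rule, the fields $\phi\mathbf y_k$, extended by zero, are bounded in $L^2(\mathbb R^3)$ together with their curls and divergences. Plancherel's theorem and the identity

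$$
|\xi|^2|\mathbf a|^2=|\xi\times\mathbf a|^2+|\xi\cdot\mathbf a|^2\qquad(\xi\in\mathbb R^3,\ \mathbf a\in\mathbb C^3)
$$

show that they are bounded in $H^1(\mathbb R^3;\mathbb C^3)$. By Rellich's theorem, they converge strongly in $\mathbf L^2$ to their weak limit $\phi\mathbf y$. Therefore

$$
\int_\Omega\sigma_k\,\phi\mathbf y_k\,\mathrm dx\to\int_\Omega\sigma\,\phi\mathbf y\,\mathrm dx.
$$

Since $\{\sigma_k\mathbf y_k\}$ is bounded in $\mathbf L^2$ and $C_c^\infty(\Omega)$ is dense in $L^2(\Omega)$, we get $\sigma_k\mathbf y_k\rightharpoonup\sigma\mathbf y$ in $\mathbf L^2$. So (2.2) passes to the limit for every $\mathbf v\in\mathbf V$, and $(\mathbf y,\sigma)\in\mathcal M$.

Now (3.1) applies to both $\mathbf y_k$ and $\mathbf y$, which gives

$$
b(\mathbf y_k-\mathbf y,\mathbf y_k-\mathbf y)=\operatorname{Re}(\mathbf j,\mathbf y_k)-2\operatorname{Re}b(\mathbf y_k,\mathbf y)+b(\mathbf y,\mathbf y)\to\operatorname{Re}(\mathbf j,\mathbf y)-b(\mathbf y,\mathbf y)=0.
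$$

By (2.1), this proves (3.2). □

### 3.1 The constraint qualification for (P)

This subsection is not used in the convergence proof. A KKT system for an optimal pair $(\mathbf y^\star,\sigma^\star)$ of (P) is derived in [12, Theorem 3.2] under Assumption 3.1 of that paper. The assumption requires that, for every $\varphi\in H_0^1(\Omega;\mathbb C)$ with $\Delta\varphi\in L^2(\Omega;\mathbb C)$, some $\sigma$ in a certain cone of $L^\infty(\Omega)$ satisfy

$$
\hat c\,(\Delta\varphi,\operatorname{div}\mathbf v)+\mathrm i\omega(\sigma^\star\nabla\varphi,\mathbf v)=-\mathrm i\omega(\sigma\mathbf y^\star,\mathbf v)\quad\forall\,\mathbf v\in\mathbf V.\tag{3.3}
$$

**Proposition 3.1.** *No pair $(\mathbf y^\star,\sigma^\star)\in\mathbf V\times\mathcal U_{ad}$ satisfies this assumption.*

*Proof.* Let $\chi_B$ be the characteristic function of a ball $B$ with $\overline B\subset\Omega$, and let $\varphi\in H_0^1(\Omega)$ solve $\Delta\varphi=\chi_B$. If (3.3) held for some $\sigma\in L^\infty(\Omega)$, testing with $\mathbf v\in C_c^\infty(\Omega;\mathbb C^3)$ would give

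$$
\hat c\,\nabla\chi_B=\mathrm i\omega(\sigma^\star\nabla\varphi+\sigma\mathbf y^\star)\in\mathbf L^2.
$$

This is impossible, since $\chi_B\notin H^1(\Omega)$. □

Thus [12, Theorem 3.2] holds vacuously. The results of [12] on (P$^\tau$) do not use this assumption and are unaffected.

## 4 Divergence penalization

We first record that the penalized problems have solutions.

**Lemma 4.1.** *If $\mathcal M\neq\varnothing$, in particular if $\mathcal F\neq\varnothing$, then* (P$^\tau$) *has an optimal solution for every $\tau>0$.*

*Proof.* A minimizing sequence is bounded in $X$, so a subsequence converges weakly. By Lemma 3.1, the limit lies in $\mathcal M$ and the penalty term converges to its value there. Since $J$ is weakly lower semicontinuous, the limit is optimal. □

**Theorem 4.1.** *Let $\Omega\subset\mathbb R^3$ be bounded and open, and assume that $\mathcal F\neq\varnothing$. For each $\tau>0$, let $z_\tau=(\mathbf y_\tau,\sigma_\tau)$ be an optimal solution of* (P$^\tau$). *Then:*

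(i) *$\|\operatorname{div}\mathbf y_\tau\|\to0$ as $\tau\to\infty$.*

(ii) *Every sequence $\tau_k\to\infty$ has a subsequence along which $z_\tau$ converges weakly in $X$.*

(iii) *If $\tau_k\to\infty$ and $z_{\tau_k}\rightharpoonup z^\star=(\mathbf y^\star,\sigma^\star)$ in $X$, then $z^\star$ is an optimal solution of* (P), *and*

$$
\mathbf y_{\tau_k}\to\mathbf y^\star\ \text{ strongly in }\mathbf V,\qquad
\sigma_{\tau_k}\to\sigma^\star\ \text{ strongly in }L^s(\Omega)\quad\forall\,s\in[1,\infty).
$$

*Proof.* Every $w\in\mathcal F$ is feasible for (P$^\tau$) and has zero penalty. Hence

$$
\|z_\tau-z_d\|_X^2+\tau\|\operatorname{div}\mathbf y_\tau\|^2\leqslant\|w-z_d\|_X^2\quad\forall\,w\in\mathcal F.\tag{4.1}
$$

Fixing one $w$, we obtain (i) and the boundedness of $\{z_\tau\}$ in $X$, which gives (ii).

For (iii), let $\tau$ run through the sequence $\{\tau_k\}$. By Lemma 3.1 and (i), $z^\star\in\mathcal F$. We may therefore take $w=z^\star$ in (4.1). Writing $z_\tau-z_d=(z_\tau-z^\star)+(z^\star-z_d)$ and expanding the square, we find

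$$
\|z_\tau-z^\star\|_X^2+\tau\|\operatorname{div}\mathbf y_\tau\|^2\leqslant2\,(z_d-z^\star,\,z_\tau-z^\star)_X\to0.\tag{4.2}
$$

Thus $z_\tau\to z^\star$ strongly in $X$. Letting $\tau\to\infty$ in (4.1) gives $J(z^\star)\leqslant J(w)$ for all $w\in\mathcal F$, so $z^\star$ is optimal.

The states converge in $\mathbf V$ by (4.2) and (3.2). The controls converge in $L^2(\Omega)$ by (4.2). They converge in $L^s(\Omega)$ for $s<2$ because $\Omega$ is bounded, and for $s>2$ because $|\sigma_\tau-\sigma^\star|\leqslant\sigma_{\max}$. □

**Corollary 4.1.** *Assume that $\mathcal F\neq\varnothing$. Then* (P) *has an optimal solution, and any family $\{(\mathbf y_\tau,\sigma_\tau)\}_{\tau>0}$ of optimal solutions of* (P$^\tau$) *satisfies $\tau\|\operatorname{div}\mathbf y_\tau\|^2\to0$ as $\tau\to\infty$. If the solution of* (P) *is unique, the whole family converges to it in $\mathbf V\times L^s(\Omega)$ for every $s\in[1,\infty)$.*

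*Proof.* Existence follows from Lemma 4.1 and Theorem 4.1. By the theorem and (4.2), every sequence $\tau_k\to\infty$ has a subsequence along which the asserted limits hold. They therefore hold for the whole family. □

**Remark 4.1.** Since the controls are uniformly bounded, weak convergence of $z_{\tau_k}$ in $\mathbf V\times L^s(\Omega)$, for any one $s\in[1,\infty)$, implies weak convergence in $X$. Moreover, $\mathcal F\neq\varnothing$ is a standing assumption in [12], made just before Theorem 3.1 there. Hence Theorem 4.1 contains every assertion of [12, Theorem 4.2], and Corollary 4.1 contains [12, Theorem 3.1 and Corollary 4.1].

**Remark 4.2.** The global tools used in [12] can fail under our hypotheses. Let $\Omega$ be the union of the disjoint shells

$$
A_n:=\{x\in\mathbb R^3\mid 4^{-n}<|x|<2\cdot4^{-n}\},\qquad n\geqslant1.
$$

Let $\mathbf h_n$ be a multiple of $x/|x|^3$ on $A_n$ and zero elsewhere, with $\|\mathbf h_n\|=1$. This field is normal to $\partial A_n$ and has zero curl and divergence in $\Omega$. So $\{\mathbf h_n\}$ is orthonormal in both $\mathbf V$ and $\mathbf L^2$. Consequently, the embedding $\mathbf V\hookrightarrow\mathbf L^2$ is not compact, and no inequality $\|\mathbf v\|\leqslant C(\|\mathbf{curl}\,\mathbf v\|+\|\operatorname{div}\mathbf v\|)$ holds on $\mathbf V$.

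For $\mathbf j=0$, the pairs $(\mathbf h_n,0)$ all lie in $\mathcal F$ and converge weakly but not strongly. The state equation alone thus cannot give strong $\mathbf L^2$-convergence of the states on this set. In our proof, that convergence comes from optimality, through (4.2).
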